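# PAC-Bayes certificates without the relative entropy: The temperature suffices, for bounded losses and for heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Seeger–Langford bound and the PAC-Bayes Chernoff bound are both minimized by a Gibbs posterior with a data-dependent temperature. We show that such posteriors can be certified from their empirical risk and temperature alone. For losses in $[0,1]$, the odds of the population risk are at most $e^\eta$ times the odds of the empirical risk, up to a confidence term, where $\eta$ is the inverse temperature per sample. This holds with high probability for all $\eta$ at once. At the best temperature, the resulting certificate is at least as good as the Seeger--Langford certificate of every posterior, up to a vanishing term. It can tend to $0$ while all those certificates tend to $1$, and it is asymptotically optimal among certificates computed from the free energy. We obtain analogous bounds for every uniformly integrable non-negative loss, including heavy-tailed ones. All the bounds follow from one exponential inequality that needs no tail assumption.

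## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ consist of $n\ge2$ independent copies of an instance $Z$, and let $\ell(w,z)\in[0,\infty)$ be the loss of a hypothesis $w$. Its *population risk* is $R(w)=\mathbb E\,\ell(w,Z)$ and its *empirical risk* is $\hat R(w)=\frac1n\sum_i\ell(w,Z_i)$. We write $R(\rho)$ and $\hat R(\rho)$ for their averages under a *posterior* $\rho$. A *certificate* is a function of $S$ that bounds $R(\rho)$ with probability at least $1-\beta$. Throughout, $\beta\in(0,1)$, and $Q$ is a *prior* that does not depend on $S$.

PAC-Bayes theory builds certificates from the relative entropy $\mathrm D(\rho\Vert Q)$. For losses in $[0,1]$, the reference is the Seeger–Langford bound (Langford and Seeger, 2001; Seeger, 2002; Maurer, 2004). With probability at least $1-\beta$, every $\rho$ satisfies
$$\mathrm d\big(\hat R(\rho)\Vert R(\rho)\big)\le\frac{\mathrm D(\rho\Vert Q)+\log(2\sqrt n/\beta)}{n},\tag{1}$$
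where $\mathrm d$ is the binary relative entropy.

Rodríguez-Gálvez et al. (2024a) expressed (1) as the bound of Catoni (2007) with its parameter chosen after seeing the data. They also derived a Chernoff analogue for unbounded losses. In both cases the optimal posterior is a *Gibbs posterior*
$$G_\eta(\mathrm dw)\propto e^{-n\eta\hat R(w)}\,Q(\mathrm dw)$$
with a data-dependent $\eta\ge0$. This identifies the best posterior for these bounds. We ask the converse question: what is the best bound for these posteriors?

The relative entropy of $G_\eta$ has two drawbacks. It involves a partition function that is hard to compute, and it can be large when the posterior generalizes. Bounds that depend only on $\eta$ avoid both. However, the known high-probability bounds of this kind need light tails, and they can be much weaker than (1) (see Sections 3.1 and 4.1). We remove these two limitations.

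> **Contribution 1.** In Section 2, we prove an exponential inequality for Gibbs posteriors that holds for every prior and every non-negative loss (Theorem 1).

> **Contribution 2.** In Section 3, we find the sharp relation between the two risks of $G_\eta$ for bounded losses. Up to a confidence term,
> $$\frac{R}{1-R}\le e^{\eta}\,\frac{\hat R}{1-\hat R}$$
> for all $\eta$ simultaneously (Theorem 2). Optimizing $\eta$ matches or improves the best Seeger–Langford certificate, up to a vanishing term (Theorem 4). Asymptotically, no certificate based on the free energy does better (Theorem 5).

> **Contribution 3.** In Section 4, we remove the relative entropy for all uniformly integrable losses (Theorem 8). For example, if the second moment is at most $v$, then
> $$R(G_\eta)\le\hat R(G_\eta)+v\eta+O\Big(\sqrt{v\log(n/\beta)/n}\Big),$$
> and the coefficient of $v\eta$ is optimal. Section 5 makes the bounds anytime valid.

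## 2 An exponential inequality for Gibbs posteriors

The usual PAC-Bayes proof exchanges the expectations over the hypothesis and the sample. This fails for $G_\eta$, whose normalization depends on the sample. We use instead that a Gibbs measure on a *larger* sample also has total mass one.

Define the *free energy* and the *training curve* by
$$F_S(\eta)=-\frac1n\log\int e^{-n\eta\hat R}\,\mathrm dQ,\qquad p_S(\eta)=\hat R(G_\eta).$$
The curve $p_S$ is non-increasing, and $F_S(\eta)=\int_0^\eta p_S(t)\,\mathrm dt$.

**Theorem 1.** *Fix $\eta\ge0$ and a measurable function $u(w,z)\in[0,1]$. Let $\kappa$ be either of the functions*
$$\kappa_1(w)=\mathbb E\big[u(w,Z)e^{-\eta\ell(w,Z)}\big],\qquad \kappa_2(w)=\frac{\big(\mathbb E\sqrt{u(w,Z)e^{-\eta\ell(w,Z)}}\,\big)^2}{\mathbb E\,e^{-\eta\ell(w,Z)}}.$$
*Then, for every integer $k\ge0$,*
$$\mathbb E\int\binom{n+k}{k}\kappa(w)^k\prod_{i=1}^n\big(1-u(w,Z_i)\big)\,G_\eta(\mathrm dw)\le1 .$$

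**Proof.** Draw $k$ further independent instances $Z_{n+1},\dots,Z_{n+k}$. Write $L_i=e^{-\eta\ell(w,Z_i)}$ and $u_i=u(w,Z_i)$. Let $a(w)=1$ if $\kappa=\kappa_1$, and $a(w)=\mathbb E\,e^{-\eta\ell(w,Z)}$ if $\kappa=\kappa_2$. Set
$$Y=\int a^{-k}\prod_{i=1}^{n+k}L_i\,\mathrm dQ .$$
In the first case $Y\le e^{-nF_S(\eta)}$. In the second case $\mathbb E[Y\mid S]=e^{-nF_S(\eta)}$. In both, $0<Y<\infty$ almost surely.

Expanding $\prod_i\big((1-u_i)+u_i\big)=1$ gives
$$\sum_{|I|=n}\ \prod_{i\in I}(1-u_i)\prod_{j\notin I}u_j\le1 .$$
Multiply by $Y^{-1}a^{-k}\prod_iL_i$, integrate with respect to $Q$, and take expectations. By exchangeability, all sets $I$ contribute equally. Therefore
$$\binom{n+k}{k}\,\mathbb E\int\prod_{i=1}^nL_i(1-u_i)\;\mathbb E\Big[\frac{V_w}{Y}\,\Big|\,S\Big]\,Q(\mathrm dw)\le1,\qquad V_w=\prod_{j>n}\frac{u_jL_j}{a(w)} .$$
It remains to show that $\mathbb E[V_w/Y\mid S]\ge\kappa(w)^ke^{nF_S(\eta)}$. In the first case this follows from the upper bound on $Y$. In the second, the Cauchy–Schwarz inequality gives
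$$\kappa_2(w)^k=\big(\mathbb E\sqrt{V_w}\big)^2\le\mathbb E[V_w/Y\mid S]\;\mathbb E[Y\mid S].\qquad\blacksquare$$

Counting the subsets of an enlarged sample is an idea from random sampling in geometry (Clarkson and Shor, 1989) and scenario optimization (Campi and Garatti, 2018). There it is applied to solutions determined by a subsample. Theorem 1 needs no such structure.

We will use two standard facts. The first is the Donsker–Varadhan inequality $\int f\,\mathrm d\rho\le\mathrm D(\rho\Vert\pi)+\log\int e^f\mathrm d\pi$. The second follows from Cover and Thomas (2006, Lemma 17.5.1):
$$\binom{n+k}{k}\Big(\frac{k}{n+k}\Big)^k\Big(\frac n{n+k}\Big)^n\ge\frac1{\sqrt{8n}} .\tag{2}$$

## 3 Certificates for bounded losses

In this section $\ell$ takes values in $[0,1]$. Section 3.1 reviews the available bounds and Section 3.2 proves the new one. Section 3.3 compares it with (1) and establishes its optimality.

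Let $\mathrm d_+(p\Vert q)$ equal $\mathrm d(p\Vert q)$ if $p<q$, and $0$ otherwise. Equivalently,
$$\mathrm d_+(p\Vert q)=\sup_{t\ge0}\big\{-tp-\log(1-q+qe^{-t})\big\},\tag{3}$$
so $\mathrm d_+$ is jointly convex and non-decreasing in $q$. Define
$$\mathrm d^{-1}(p,c)=\sup\{q\in[0,1]:\mathrm d_+(p\Vert q)\le c\},\qquad\tau_t(q)=\frac{qe^{-t}}{1-q+qe^{-t}} .$$
The map $\tau_t$ divides the odds by $e^t$, and its inverse is $\tau_{-t}$. It is convex for $t\ge0$.

### 3.1 A review of bounds for Gibbs posteriors

The expected generalization error of $G_\eta$ is at most $\eta/2$ (Xu and Raginsky, 2017). High-probability bounds in terms of $\eta$, including versions with $G_\eta$ as a data-dependent prior, were given by Lever et al. (2013), Dziugaite and Roy (2018), and Rivasplata et al. (2020). Maurer (2024) improved them to $\eta+\sqrt{\log(1/\beta)/2n}$ and gave a fast-rate variant. These bounds become vacuous once $\eta$ exceeds a constant.

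The Gibbs posterior is also $2\eta$-differentially private (McSherry and Talwar, 2007). Privacy arguments such as those of Steinke et al. (2023) therefore lead to a factor $e^{2\eta}$ in the odds.

Other bounds retain an entropy term. They include the localized bounds of Catoni (2007), the shell bounds of Langford and McAllester (2004), and the low-temperature bound of Maurer (2025). Closest to our viewpoint, Maurer et al. (2026) write $\mathrm D(G_\eta\Vert Q)$ as an integral of the training curve and substitute it into the PAC-Bayes theorem.

### 3.2 From Seeger–Langford to a bound with no relative entropy

**Theorem 2.** *With probability at least $1-\beta$, for all $\eta\ge0$ and all posteriors $\rho$ simultaneously,*
$$R(\rho)\le\tau_{-\eta}\Big(\mathrm d^{-1}\big(\hat R(\rho),\mathfrak C\big)\Big)+\frac1n,\qquad\mathfrak C=\frac{\mathrm D(\rho\Vert G_\eta)+\log\frac{(10n)^3}{\beta}}{n}.\tag{4}$$
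*In particular, the relative entropy vanishes for $\rho=G_\eta$.*

*Moreover, let $\eta$ be any function of $S$ and let $W\sim G_\eta$. With probability at least $1-\beta$ over $(S,W)$, inequality (4) holds for $R(W)$ and $\hat R(W)$ with the relative entropy deleted.*

**Proof.** For a hypothesis $w$, abbreviate $p=\hat R(w)$ and $q=(1-\frac1n)R(w)$. We will prove that
$$\mathbb E\sup_{\eta\ge0}H(\eta)\le(10n)^3,\qquad H(\eta)=\int e^{n\,\mathrm d_+(p\Vert\tau_\eta(q))}\,\mathrm dG_\eta .\tag{5}$$
The single-draw statement then follows from Markov's inequality. For (4), apply Markov's inequality, the Donsker–Varadhan inequality, and Jensen's inequality. They give $\mathrm d_+\big(\hat R(\rho)\Vert\tau_\eta((1-\frac1n)R(\rho))\big)\le\mathfrak C$, which implies (4).

*Step 1: fixed parameters.* Fix $\eta\ge1/n$ and $\theta=k/n$, where $k\ge0$ is an integer. Let
$$m=1-q+qe^{-\eta}\ge\mathbb E\,e^{-\eta\ell(w,Z)},\qquad\bar\theta=\frac1{me^\eta-1}=\frac1{(1-q)(e^\eta-1)}\le n^2 .$$
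Choose $u=\frac{\theta}{1+\theta}me^{\eta\ell}$ for the hypotheses with $\theta\le\bar\theta$, and $u=1$ for the others. Then $u\in[0,1]$.

If $\theta\le\bar\theta$, then $\kappa_2\ge k/(n+k)$. By concavity in $\ell$ and the AM–GM inequality, we also have
$$(1+\theta)(1-u)=1+\theta(1-me^{\eta\ell})\ge\big(1+\theta(1-m)\big)^{1-\ell}\big(1-\theta/\bar\theta\big)^{\ell}.$$
Theorem 1 and (2) now yield
$$\mathbb E\int\mathbf 1\{\theta\le\bar\theta\}\,M_\theta\,\mathrm dG_\eta\le\sqrt{8n},\qquad M_\theta=\big(1+\theta(1-m)\big)^{n(1-p)}\big(1-\theta/\bar\theta\big)^{np}.\tag{6}$$

*Step 2: optimizing $\theta$.* Write $\tau=\tau_\eta(q)$, and note that $\bar\theta(1-m)=\tau/(1-\tau)$. If $p<\tau$, set $\theta^*=(1-p/\tau)\bar\theta$. The two bases in $M_{\theta^*}$ are then $(1-p)/(1-\tau)$ and $p/\tau$. If $p\ge\tau$, set $\theta^*=0$. In both cases $M_{\theta^*}=e^{n\mathrm d_+(p\Vert\tau)}$.

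Let $N_0=n$, $N_{i+1}=N_i+\lfloor N_i/n\rfloor$, and $\theta_i=N_i/n-1$. Then $1+\frac1{2n}\le N_{i+1}/N_i\le1+\frac1n$. Hence at most $1+(2n+1)\log(1+n^2)\le7n\log n$ of the $\theta_i$ lie in $[0,n^2]$.

Round $\theta^*$ down to the nearest $\theta_i$. The second base does not decrease, and the first shrinks by a factor of at most $1+\frac1n$. Thus $M_{\theta^*}\le eM_{\theta_i}$. Summing (6) over the grid gives
$$\mathbb EH(\eta)\le7e\sqrt{8n}\;n\log n .$$

*Step 3: optimizing $\eta$.* The function $\eta\mapsto\mathrm d_+(p\Vert\tau_\eta(q))-\eta p$ has derivative $-\max\{p,\tau_\eta(q)\}\ge-1$, and $F_S$ is non-decreasing. Therefore $H(\eta)\le eH(\eta')$ whenever $\eta\le\eta'\le\eta+\frac1n$.

For $\eta\ge2\log n$ we have $\mathrm d_+(p\Vert\tau)\le-\log(1-\tau)\le ne^{-\eta}\le\frac1n$, so $H(\eta)\le e$. The remaining range is covered by the points $j/n$ with $1\le j\le\lceil2n\log n\rceil\le3n\log n$. Since $\log^2n\le16e^{-2}\sqrt n$,
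$$\mathbb E\sup_\eta H(\eta)\le e+21e^2\sqrt8\,n^{5/2}\log^2n\le e+951n^3,$$
which proves (5). $\blacksquare$

At $\eta=0$, Theorem 2 is the Seeger–Langford certificate with a larger logarithmic term and an extra $1/n$. For general $\eta$ it has two simple relaxations.

**Corollary 3.** *On the event of Theorem 2,*
$$R(\rho)\le\hat R(\rho)+\tanh\frac\eta4+\sqrt{\frac{\mathfrak C}2}+\frac1n\qquad\text{and}\qquad R(\rho)\le e^\eta\Big(\hat R(\rho)+\sqrt{2\hat R(\rho)\mathfrak C}+2\mathfrak C\Big)+\frac1n .$$

**Proof.** For the first bound, use $\max_x\{\tau_{-\eta}(x)-x\}=\tanh(\eta/4)$ and Pinsker's inequality. For the second, use $\tau_{-\eta}(x)\le e^\eta x$ and the standard inequality
$$\mathrm d(p\Vert q)\ge\frac{(q-p)^2}{2q}\quad\text{for }p<q.\qquad\blacksquare\tag{7}$$

The second bound can be informative for $\eta$ almost as large as $\log n$. We have not optimized the logarithmic term, and the bound of Maurer (2024) remains smaller when $\eta\ll\sqrt{\log n/n}$.

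**Example 1 (memorization).** Let $Z$ be uniform on $\{1,\dots,M\}$. Let $Q$ be uniform on the subsets $w$ of size $qM$, and let $\ell(w,z)=\mathbf 1\{z\in w\}$. Every hypothesis has risk $q$. As $M\to\infty$, the $n$ training losses become independent Bernoulli$(q)$ variables under $Q$, so $p_S(\eta)\to\tau_\eta(q)$. Hence the map $\tau_{-\eta}$ in (4) cannot be improved at any temperature or risk level.

### 3.3 The best temperature gives the optimal certificate

Since $\int_0^\eta\tau_t(q)\,\mathrm dt=-\log(1-q+qe^{-\eta})$, Catoni's bound for $R=R(G_\eta)$ can be written as
$$\int_0^\eta\tau_t(R)\,\mathrm dt\le\int_0^\eta p_S(t)\,\mathrm dt+\frac{\log(1/\beta)}n .$$
Theorem 2 says that the same comparison holds without the integrals. A minimum is at most an average, so the best single temperature should do at least as well. To make this precise, define
$$U_S(c)=\inf_{\eta\ge0}\tau_{-\eta}\big(\mathrm d^{-1}(p_S(\eta),c)\big),\qquad B_S=\inf_\rho\,\mathrm d^{-1}\Big(\hat R(\rho),\frac{\mathrm D(\rho\Vert Q)}n\Big).$$
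For $c=\frac1n\log\frac{(10n)^3}\beta$, the value $U_S(c)+\frac1n$ is the best certificate that (4) gives with $\rho=G_\eta$. The value $B_S$ is the best Seeger–Langford certificate over all posteriors, with its confidence term waived.

**Theorem 4.** *For every sample, every prior, and every $c>0$,*
$$\sqrt{U_S(c)}\le\sqrt{B_S}+4\sqrt{2c}.$$

The proof is in Appendix A.1. It relies on the exponent in (4) being exactly $\eta$. There is no inequality in the other direction.

**Example 2.** Take one hypothesis with loss $0$ and prior mass $e^{-Kn}$, and another with loss $1$. The function $e^{-F_S(t)}$ is convex in $x=e^{-t}$, so it is at most $e^{-K}(1-x)+x$. By (3) and the Donsker–Varadhan inequality, $B_S\ge1-e^{-K}$. On the other hand, $p_S(K+1)\le e^{-n}$.

For $K=\frac23\log n$, every Seeger–Langford certificate therefore tends to $1$, whereas (4) certifies a risk of $O(n^{-1/3}\log(n/\beta))$. With $2\eta$ in place of $\eta$, this certificate would also tend to $1$.

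Both $B_S$ and $U_S$ depend on the data only through $F_S$. The next theorem determines how much any such certificate can achieve.

**Theorem 5.** *Let $p:[0,\infty)\to[0,1]$ be non-increasing and let $F(t)=\int_0^tp$. Suppose that*
$$q:=\inf_{t\ge0}\tau_{-t}(p(t))\in(0,1).$$

1. *Along any sequence of samples with $F_S\to F$ pointwise and $c\to0$, we have $\limsup U_S(c)\le q$.*
2. *For each $\delta>0$, there is a sequence of binary classification problems, indexed by $n$, with finite hypothesis classes and the following two properties. Every hypothesis has risk at least $q$. With probability tending to one, $|F_S(t)-F(t)|\le\delta(1+t)$ for all $t\ge0$.*

The proof is in Appendix A.2. In the problems of part 2, no posterior has risk below $q$. So any valid certificate based on $F_S$ must return at least $q$ on curves arbitrarily close to $F$, whichever posterior it certifies. By part 1, our certificate attains this limit. The theorem does not restrict certificates that use other information, such as held-out data.

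## 4 Certificates beyond bounded losses

Section 4.1 describes the tail behaviors we allow and reviews earlier work. Section 4.2 gives the bounds, and Section 4.3 discusses the choice of posterior.

### 4.1 Which tail behaviors are allowed?

**Definition 6.** *Let $\psi:[0,\infty)\to[0,\infty)$ be convex and continuously differentiable, with $\psi(0)=\psi'(0)=0$. It is a* tail function *for $\ell$ if*
$$\mathbb E\big[\ell(w,Z)\big(1-e^{-t\ell(w,Z)}\big)\big]\le\psi'(t)\quad\text{for all }w\text{ and all }t\ge0 .$$
*We write $\psi_*^{-1}(y)=\inf_{t>0}(y+\psi(t))/t$.*

Every uniformly integrable family $\{\ell(w,Z)\}_w$ has a tail function. To see this, let $g(t)$ be the supremum over $w$ of the left-hand side. It is non-decreasing and subadditive, and it is at most $ta^2+\sup_w\mathbb E[\ell\mathbf 1\{\ell>a\}]$ for every $a>0$. Hence $g$ is continuous with $g(0)=0$, and we may take $\psi(t)=\int_0^tg$.

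Let $\Phi_w(t)=\mathbb E[1-e^{-t\ell(w,Z)}]$. Integrating the definition gives
$$tR(w)-\Phi_w(t)\le\psi(t).\tag{8}$$
So $\psi$ dominates the centered cumulant generating function of $-\ell$. The Chernoff analogue of Rodríguez-Gálvez et al. (2024a, Theorem 12) therefore applies with the same $\psi$.

For unbounded losses, $G_\eta$ need not be differentially private. Bounds in terms of $\eta$ are known in expectation for light tails (Kuzborskij et al., 2019; Aminian et al., 2022). For $\sigma^2$-subgaussian losses, Maurer (2024) obtains $2\sigma^2\eta+\sigma\sqrt{2\log(1/\beta)/n}$ with high probability. Under moment assumptions alone, the high-probability bounds we know of retain the relative entropy (Holland, 2019; Haddouche and Guedj, 2023; Rodríguez-Gálvez et al., 2024a,b).

### 4.2 Bounds for losses with a tail function or a bounded variance

We start with an inequality that needs no integrability.

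**Lemma 7.** *For every non-negative loss and all $\eta,t\ge0$,*
$$\mathbb E\int\exp\Big(n\big[\Phi_w(\eta+t)-\Phi_w(\eta)-t\hat R(w)\big]\Big)\,G_\eta(\mathrm dw)\le e\sqrt n .$$

**Proof.** Apply Theorem 1 with $u=1-e^{-t\ell}$, for which $\kappa_1=\Phi_w(\eta+t)-\Phi_w(\eta)$. Sum over $k$ with the weights $e^{-n}n^{n+k}/(n+k)!$, whose total is at most one. The claim follows from
$$\sum_{k\ge0}\frac{e^{-n}n^{n+k}}{(n+k)!}\binom{n+k}k\kappa_1^k=\frac{e^{-n}n^n}{n!}\,e^{n\kappa_1}\ge\frac{e^{n\kappa_1}}{e\sqrt n}.\qquad\blacksquare$$

**Theorem 8.** *Let $\psi$ be a tail function for $\ell$. With probability at least $1-\beta$, for all $\eta\ge0$ and all posteriors $\rho$ simultaneously,*
$$R(\rho)\le\hat R(\rho)+\psi'(\eta)+\psi_*^{-1}(\mathfrak C),\qquad\mathfrak C=\frac{\mathrm D(\rho\Vert G_\eta)+\log\frac{(3n)^4}\beta}{n}.$$

**Proof.** Let $b=\psi_*^{-1}(1)$. Since $\Phi_w\le1$, inequality (8) gives $R(w)\le b$ for all $w$. We may assume that $b>0$.

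The claim is immediate if $\hat R(\rho)>b$ or $\mathrm D(\rho\Vert G_\eta)>n$. It is also immediate if $\eta>n/b$, because then
$$R(w)-\psi'(\eta)\le\mathbb E[\ell e^{-\eta\ell}]\le\frac1\eta\le\frac bn\le\psi_*^{-1}(1/n).$$
Call the remaining pairs $(\eta,\rho)$ *relevant*.

Fix $t>0$. Using $e^{-(\eta+s)\ell}\ge1-(1-e^{-\eta\ell})-(1-e^{-s\ell})$, we get
$$\Phi_w(\eta+t)-\Phi_w(\eta)=\int_0^t\mathbb E\big[\ell e^{-(\eta+s)\ell}\big]\mathrm ds\ge t\big(R(w)-\psi'(\eta)\big)-\psi(t).\tag{9}$$
Apply Lemma 7 and Markov's inequality at the points $\eta_j=j/(nb)$, for $1\le j\le n^2$. By the Donsker–Varadhan inequality, with probability at least $1-\beta/n$, all $j$ and $\rho$ satisfy
$$\int\big[\Phi_w(\eta_j+t)-\Phi_w(\eta_j)\big]\mathrm d\rho\le t\hat R(\rho)+\frac{\mathrm D(\rho\Vert G_{\eta_j})+\log(en^{7/2}/\beta)}n .$$

Given a relevant pair, choose $\eta_j\in[\eta,\eta+\frac1{nb}]$. Each $\Phi_w$ is non-decreasing and $b$-Lipschitz, so replacing $\eta_j$ by $\eta$ raises the left-hand side by at most $1/n$. Since $F_S$ is non-decreasing,
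$$\mathrm D(\rho\Vert G_{\eta_j})\le\mathrm D(\rho\Vert G_\eta)+n(\eta_j-\eta)\hat R(\rho)\le\mathrm D(\rho\Vert G_\eta)+1 .$$
Put $A=\log(e^3n^{7/2}/\beta)$. By (9), on the same event every relevant pair satisfies
$$R(\rho)-\hat R(\rho)-\psi'(\eta)\le\frac1t\Big[\psi(t)+\frac{\mathrm D(\rho\Vert G_\eta)+A}n\Big].\tag{10}$$

To optimize $t$, we discretize the relative entropy as Rodríguez-Gálvez et al. (2024a) do. For $k=1,\dots,n$, let $\mathcal B_k$ be the event that the left-hand side of (10) exceeds $\psi_*^{-1}((k+A)/n)$ for some relevant pair with $\mathrm D(\rho\Vert G_\eta)\le k$. Applying (10) along a deterministic minimizing sequence of values of $t$ gives $\mathbb P[\mathcal B_k]\le\beta/n$.

Outside $\bigcup_k\mathcal B_k$, take $k=\max\{1,\lceil\mathrm D(\rho\Vert G_\eta)\rceil\}$ and use $e^4n^{7/2}\le(3n)^4$. $\blacksquare$

At $\eta=0$ this has the form of the Chernoff analogue. At $\rho=G_\eta$ it has no relative entropy.

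**Corollary 9.** *Suppose that $\mathbb E\,\ell(w,Z)^r\le v$ for all $w$, where $1<r\le2$. Let $c=\frac1n\log\frac{(3n)^4}\beta$. With probability at least $1-\beta$, for all $\eta\ge0$,*
$$R(G_\eta)\le\hat R(G_\eta)+v\eta^{r-1}+v^{1/r}\Big(\frac{rc}{r-1}\Big)^{(r-1)/r}.$$

**Proof.** Since $1-e^{-x}\le x^{r-1}$, the function $\psi(t)=vt^r/r$ is a tail function. Apply Theorem 8. $\blacksquare$

For $r=2$, the bound on the generalization error is $v\eta+\sqrt{2vc}$. Rodríguez-Gálvez et al. (2024a) point out that the second moment can far exceed the variance. Using $\kappa_2$ in Theorem 1 gives a bound in terms of the variance, proved in Appendix B.

**Theorem 10.** *Suppose that $R(w)\le b$ and $\operatorname{Var}\ell(w,Z)\le\sigma^2$ for all $w$. Fix $\eta\in(0,1/b)$ and let $\gamma=1/(1-\eta b)$. With probability at least $1-\beta$, every posterior satisfies*
$$R(\rho)\le\hat R(\rho)+\gamma\sigma^2\eta+\sqrt{2\gamma^3\sigma^2\mathfrak C}+\gamma b\,\mathfrak C,\qquad\mathfrak C=\frac{\mathrm D(\rho\Vert G_\eta)+\log\frac{(5n)^2}\beta}n .$$

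For jointly Gaussian losses, the expected generalization error is controlled by the familiar integration by parts from spin-glass theory (Talagrand, 2011), which produces the term $\sigma^2\eta$. Theorem 10 obtains this leading term with high probability from two moments.

The leading coefficients are optimal. Multiply the loss in Example 1 by $a>0$, so that $\psi'(t)=aq(1-e^{-at})$ defines a tail function. The generalization error of $G_\eta$ tends to
$$a\big(q-\tau_{a\eta}(q)\big)\ge(1-q)\,\psi'(\eta).$$
Taking $q$ small shows that the coefficient of $\psi'(\eta)$ cannot be lowered. Taking $a\eta$ small as well shows the same for $v\eta$ and $\sigma^2\eta$.

### 4.3 Consequences for the choice of posterior

The comparison of Theorem 4 carries over. By the Gibbs variational principle,
$$\inf_\rho\Big\{\hat R(\rho)+\psi_*^{-1}\Big(\frac{\mathrm D(\rho\Vert Q)}n\Big)\Big\}=\inf_{t>0}\frac1t\int_0^t\big[p_S(\eta)+\psi'(\eta)\big]\mathrm d\eta\ \ge\ \inf_{\eta\ge0}\big[p_S(\eta)+\psi'(\eta)\big].$$
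So the best certificate of Theorem 8 with $\rho=G_\eta$ exceeds the best Chernoff certificate with the same $\psi$ by at most $\psi_*^{-1}(c)$, where $c$ is as in Corollary 9.

This suggests choosing $\eta$ to minimize $p_S(\eta)+\psi'(\eta)$, or the expression in $U_S(c)$ for bounded losses. Neither rule requires a partition function. An approximate sampler with law $\rho$ pays $\mathrm D(\rho\Vert G_\eta)/n$, so a sampling error of $o(n)$ nats is negligible at fixed $\eta$. That error must still be bounded by a separate argument.

## 5 Anytime-valid certificates

The bounds depend logarithmically on $1/\beta$, so the union bound of Rodríguez-Gálvez et al. (2024a, Section 4) extends them at a small cost.

**Corollary 11.** *Replace $\beta$ by $6\beta/(\pi^2n^2)$ in $\mathfrak C$. Then each of Theorems 2, 8, and 10 holds for all $n\ge2$ simultaneously, with probability at least $1-\beta$. In particular, if $\ell$ has a tail function $\psi$, then almost surely*
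$$\limsup_{n\to\infty}\ \sup_{\eta\ge0}\big[R(G_\eta)-\hat R(G_\eta)-\psi'(\eta)\big]\le0 .$$

**Proof.** The failure probabilities sum to at most $\beta$. For the last claim, $\psi'(0)=0$ implies that $\psi_*^{-1}(y)\to0$ as $y\to0$, and $\beta$ is arbitrary. $\blacksquare$

## 6 Conclusion

When the posterior can be chosen freely, its empirical risk and temperature are enough to certify it. The classical certificates average over temperatures an inequality that already holds at each one. For bounded losses, selecting the best temperature attains the asymptotic limit of what the free energy can certify. The same method gives high-probability bounds with sharp leading constants for heavy tails.

We have not treated losses that are unbounded below. For restricted families such as Gaussian posteriors, our bounds retain the term $\mathrm D(\rho\Vert G_\eta)$.

## Appendix A. Details of Section 3

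### A.1 Proof of Theorem 4

Let $\varepsilon=\sqrt{2c}$, and take any $q<U_S(c)$ with $\sqrt q>4\varepsilon$. If there is none, the claim is trivial. It suffices to show that $B_S\ge q':=q-4\varepsilon\sqrt q$, since $q'\ge(\sqrt q-4\varepsilon)^2$.

Write $\tau_t=\tau_t(q)$. By the definition of $U_S$, we have $\mathrm d_+(p_S(t)\Vert\tau_t)\le c$ for all $t$. Inequality (7) gives
$$p_S(t)\ge\tau_t-\varepsilon\sqrt{\tau_t}=(1-\varepsilon)\tau_t-\varepsilon(\sqrt{\tau_t}-\tau_t).$$
Since $\partial_t\tau_t=-\tau_t(1-\tau_t)$, the derivative of $-2\log(1+\sqrt{\tau_t})$ is $\sqrt{\tau_t}-\tau_t$. Integrating, and writing $x=e^{-t}$,
$$e^{-F_S(t)}\le(1-q+qx)^{1-\varepsilon}\Big(\frac{1+\sqrt q}{1+\sqrt{\tau_t}}\Big)^{2\varepsilon}.$$
Now $\sqrt{\tau_t}\ge x\sqrt q$. Convexity in $x\in[0,1]$ gives
$$\Big(\frac{1+\sqrt q}{1+x\sqrt q}\Big)^2\le1+3\sqrt q\,(1-x).$$
By the weighted AM–GM inequality,
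$$e^{-F_S(t)}\le1-(1-x)\big(q-\varepsilon q-3\varepsilon\sqrt q\big)\le1-q'+q'e^{-t}.$$
For any $\rho$, the Donsker–Varadhan inequality and (3) then yield
$$\frac{\mathrm D(\rho\Vert Q)}n\ge\sup_{t\ge0}\big\{F_S(t)-t\hat R(\rho)\big\}\ge\mathrm d_+\big(\hat R(\rho)\Vert q'\big).$$
Hence $B_S\ge q'$. $\blacksquare$

### A.2 Proof of Theorem 5

*Part 1.* Pointwise convergence of concave functions implies that $p_S(t)\to p(t)$ at each continuity point $t>0$ of $p$. Since $\mathrm d^{-1}(x,c)\le x+\sqrt{c/2}$, we get $\limsup U_S(c)\le\tau_{-t}(p(t))$ at these points. Every $t\ge0$ is a limit of continuity points from the right, and $p$ is non-increasing. The claim follows.

*Part 2.* We superpose random energy models (Derrida, 1981), one for each of finitely many tangents to $F$. By the definition of $q$, we have $p(t)\ge\tau_t(q)>0$ for all $t$.

Let $s_j=j\delta/2$ for $0\le j\le J$, where $p(s_J)\le\inf p+\delta/2$. Set
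$$p_j=p(s_j),\qquad I_j=F(s_j)-s_jp_j,\qquad T_j(t)=I_j+tp_j .$$
Then $T_0(0)=0$, and the monotonicity of $p$ gives
$$F(t)\le\min_jT_j(t)\le F(t)+\tfrac\delta2(1+t).\tag{11}$$

The hypothesis class has one block for each $j$:

- If $p_j\ge q$, the block is a single hypothesis with risk $p_j$.
- If $p_j<q$, the block has $M_j=\lceil n^2e^{n\mathrm d(p_j\Vert q)}\rceil$ hypotheses, each with risk $q$.

Each hypothesis in block $j$ has prior mass proportional to $e^{-nI_j}$. The label is always $0$. The input has one independent Bernoulli coordinate per hypothesis, with mean equal to its prescribed risk, and each hypothesis predicts its own coordinate.

Let $Y_j(t)=e^{-nI_j}\sum_{w\in\text{block }j}e^{-nt\hat R(w)}$. We claim that, with probability tending to one, for all $j$ and all $t\ge0$,
$$F(t)-o(1)(1+t)\le-\tfrac1n\log Y_j(t)\le T_j(t)+o(1)(1+t),\tag{12}$$
where $o(1)$ does not depend on $t$. For the blocks with $p_j\ge q$, this is the law of large numbers. Suppose then that $p_j<q$.

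For the upper bound in (12), take $n$ so large that $\lceil np_j\rceil\le nq$. Each hypothesis in the block makes exactly $\lceil np_j\rceil$ errors with probability at least $e^{-n\mathrm d(p_j\Vert q)}/(n+1)$. By independence, at least one of them does so with probability at least $1-e^{-n^2/(n+1)}$.

For the lower bound, apply Markov's inequality to the number of hypotheses with $k$ errors, for $k=0,\dots,n$. With probability at least $1-(n+1)/n^2$, none of these numbers exceeds $n^2$ times its mean.

Let $A(t)=\int_0^t\tau_s(q)\,\mathrm ds$, and let $t_j\in(0,\infty)$ solve $\tau_{t_j}(q)=p_j$. By (3), $\mathrm d(p_j\Vert q)=A(t_j)-t_jp_j$. On the event above, for all $t$,
$$\sum_{w\in\text{block }j}e^{-nt\hat R(w)}\le n^2M_je^{-nA(t)}\le2n^4e^{n[A(t_j)-A(t)-t_jp_j]}.\tag{13}$$
There are two ranges of $t$.

- If $t\le t_j$, then $A(t_j)-A(t)\le F(t_j)-F(t)\le T_j(t_j)-F(t)$. So (13) gives $Y_j(t)\le2n^4e^{-nF(t)}$.
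- If $t>t_j$, use (13) at $t_j$ together with $\sum_w x_w^{t/t_j}\le(\sum_wx_w)^{t/t_j}$. This gives $Y_j(t)\le(2n^4)^{t/t_j}e^{-nT_j(t)}$, and $T_j\ge F$.

This proves (12). At $t=0$, it shows that the normalizing constant of the prior is $e^{o(n)}$. The number of blocks is fixed, so (11) and (12) complete the proof. $\blacksquare$

## Appendix B. Details of Section 4

**Proof of Theorem 10.** Let $X=R(w)-\ell(w,Z)\le b$. First take $t=k\eta/n$ for an integer $k\ge1$ such that $s=\eta+t$ satisfies $sb<1$. Then $n/(n+k)=\eta/s$ and $k/(n+k)=t/s$.

Choose $u=1-\frac\eta se^{tX}$. It lies in $(0,1]$ because $\log(s/\eta)\ge t/s>tb$. Moreover,
$$ue^{\eta X}=\frac ts\,h(X),\qquad h(x)=\frac{se^{\eta x}-\eta e^{sx}}t .$$
We have $h(0)=1$ and $(\log h)'(x)=-\eta sy/(1-sy)$, where $y=(1-e^{-tx})/t$.

For $0\le x\le b$ we have $0\le y\le x$. For $x<0$ we have $s|y|\le e^{s|x|}-1$, so $s|y|/(1+s|y|)\le s|x|$. In both cases $|(\log h)'(x)|\le\eta s|x|/(1-sb)$. Therefore
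$$\mathbb E\log h(X)\ge-\frac{\eta s\sigma^2}{2(1-sb)} .$$
Bernstein's moment bound for a centered variable $X\le b$ gives $\log\mathbb Ee^{\eta X}\le\eta^2\sigma^2/(2(1-sb))$. By Jensen's inequality,
$$\kappa_2\ge\frac ts\cdot\frac{e^{\mathbb E\log h(X)}}{\mathbb Ee^{\eta X}}\ge\frac k{n+k}\exp\Big(-\frac{\eta(s+\eta)\sigma^2}{2(1-sb)}\Big).$$
Theorem 1 and (2) now give
$$\mathbb E\int\exp\Big(nt\Big[R(w)-\hat R(w)-\frac{(\eta+t/2)\sigma^2}{1-(\eta+t)b}\Big]\Big)\mathrm dG_\eta\le\sqrt{8n}.$$
This also holds for $t=0$. For a general $t\in(0,1/(\gamma b))$, rounding down to a multiple of $\eta/n$ lowers the exponent by at most $\eta b\le1$. So the inequality holds for every such $t$ with $e\sqrt{8n}$ on the right.

Next, since $1+\eta b\le\gamma$,
$$\frac{\eta+t/2}{1-(\eta+t)b}=\gamma\eta+\frac{\gamma^2(1+\eta b)\,t}{2(1-\gamma bt)}\le\gamma\eta+\frac{\gamma^3t}{2(1-\gamma bt)} .$$
For each such $t$, with probability at least $1-\beta/n$, every posterior therefore satisfies
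$$R(\rho)-\hat R(\rho)-\gamma\sigma^2\eta\le\frac{\gamma^3\sigma^2t}{2(1-\gamma bt)}+\frac Ct,\qquad C=\frac{\mathrm D(\rho\Vert G_\eta)+\log(e\sqrt8\,n^{3/2}/\beta)}n .$$
For fixed $C$, the infimum of the right-hand side over $t$ is $\sqrt{2\gamma^3\sigma^2C}+\gamma bC$. Optimize $t$ separately for each of the levels $\mathrm D(\rho\Vert G_\eta)\le1,\dots,n$, as in the proof of Theorem 8. This adds one nat, and $e^2\sqrt8\,n^{3/2}\le(5n)^2$. If $\mathrm D(\rho\Vert G_\eta)>n$, the claim follows from $R(\rho)\le b$. $\blacksquare$
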